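# SIMPLEX AND HAMMING CODES ARE OPTIMAL AMONG ALL CODEBOOKS OF THEIR SIZE FOR UNIQUE DELINEATION UNDER RANDOM GENE LOSS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A family of genes uniquely delineates a set of cell types if no two types have the same expression pattern on it. This property can be destroyed when genes are lost. We ask which codebooks are most likely to keep it. Recent work answers versions of this question within the class of linear codes, but an expression matrix has no reason to be linear.

We prove bounds that hold for arbitrary matrices over any finite alphabet. They show that simplex, first-order Reed–Muller and Hamming codes maximize the probability of unique delineation under independent gene loss, at every loss rate, among all codebooks with the same alphabet and dimensions. They also show that linear codes are asymptotically optimal for random families of fixed size. This holds when the alphabet size $q$ is a prime power, the number of cell types is a power of $q$, and the numbers of retained and lost genes both grow. Finally, for binary codebooks with $N$ cell types, density $p\le 1/2$ and any number of genes, the optimal expected number of random draws needed for delineation is $(\log_2N+O(1))/(2p)$.

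## 1. INTRODUCTION

To decide whether a molecular code is efficient, one has to know what an efficient code can do. In *C. elegans*, homeodomain proteins give each of the 118 neuron classes its own expression pattern [Reilly et al., 2020]. [Fung et al., 2024] observed that losing one gene can destroy this property, and that most large random families of genes also have it. They introduced partition cardinality and partition entropy as stable substitutes, reported a tradeoff between sparsity and efficiency, and called for a coding theory suited to biological codes.

Their comparisons are with random controls. Here we determine how well any codebook can perform on their original criterion: that a random family of genes should separate *all* the cell types. Linear codes are natural candidates, but it is not obvious that they win. For partition cardinality, nonlinear codebooks do better (remark 2).

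Our contributions are as follows. We

1. bound the probability that unique delineation survives independent gene loss, for every codebook, in terms of the mean distance between its rows (theorem 3),
2. deduce that simplex and first-order Reed–Muller codes are optimal among all codebooks of their size, at every loss rate (corollary 4),
3. prove that Hamming codes are optimal among all codebooks of their size for every fixed number of lost genes (theorem 5),
4. find the asymptotically largest proportion of delineating $k$-subsets of $n$ genes, when there are $q^d$ cell types, $q$ is a prime power and $k,n-k\to\infty$ (theorem 6), and
5. determine the cost of sparsity for binary codebooks, up to an additive constant in $\log_2N$ (theorem 7).

**Related work.** Separation of a finite set by random tests goes back to Rényi; see [Rényi, 1965]. For linear codes, the expected number of columns that must be drawn is the *coverage depth* studied in DNA storage [Bar-Lev et al., 2025]. [Bertuzzo et al., 2025] conjectured that the simplex code minimizes it among linear codes. This was proved by [Kong et al., 2026] and by [Gross et al., 2026], who also report a proof by Jin and Janzer. Gross et al. further proved the optimality of first-order Reed–Muller and Hamming codes among linear codes, and theirs is the work closest to ours. Their proofs use subspaces, quotients and log-concavity for matroids, which are not available for a general matrix. We remove the linearity assumption from all three optimality theorems.

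[Alon, 2024] studied how many information sets a binary linear code can have, and the constant $0.2887\ldots$ of theorem 6 appears there. For unrestricted codes, the universal optimality theorems of [Cohn and Zhao, 2014] imply that simplex and Hamming codes minimize the *expected number* of unseparated pairs. That does not give an upper bound on the probability that there are none. For average decoding error on the erasure channel, [Lin et al., 2018] found nonlinear codes that beat the best linear ones.

## 2. THREE STATISTICS MEASURE THE ROBUSTNESS OF UNIQUE DELINEATION

A *codebook* is an $N\times n$ matrix $E$ with distinct rows over an alphabet of $q\ge2$ letters, where $N\ge2$. Rows are cell types, columns are indexed by a set $G$ of $n$ genes, and letters are expression levels. Columns may repeat. Two codebooks have the *same size* if they have the same $q$, $N$ and $n$.

A set $S\subseteq G$ partitions the rows into *cells*, namely the classes of identical rows in the submatrix $E_S$. We say that $S$ *delineates* if every cell is a singleton.

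**Definition 1.** Let $E$ be a codebook.

(i) $\mathfrak u(E,k)$ is the proportion of $k$-element subsets of $G$ that delineate.

(ii) $\mathfrak r(E,\delta)$ is the probability that the surviving genes delineate, when each gene is lost independently with probability $\delta$.

(iii) $\mathfrak t(E)$ is the expected number of uniform draws from $G$, with replacement, until the drawn genes delineate.

The first statistic is the one estimated in [Fung et al., 2024, Figure 1]. The third is the coverage depth when $E$ is linear. They are related by

$$\mathfrak r(E,\delta)=\sum_{k=0}^n\binom nk(1-\delta)^k\delta^{n-k}\,\mathfrak u(E,k),\qquad \mathfrak t(E)=n\int_0^\infty\big(1-\mathfrak r(E,e^{-t})\big)\,dt. \tag{1}$$

For the second identity, let each gene arrive at the points of its own Poisson process of rate one. Let $\sigma(E)$ be the first time at which the genes that have arrived delineate. Then $\mathbb P(\sigma(E)\le t)=\mathfrak r(E,e^{-t})$. The gaps between arrivals have mean $1/n$ and are independent of which genes arrive, so $\mathbb E\,\sigma(E)=\mathfrak t(E)/n$.

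For a prime power $q$, a *simplex codebook* has its rows indexed by $\mathbb F_q^d$. Its columns are nonzero linear functionals, with each class of proportional functionals represented equally often. It exists whenever $n$ is a multiple of $(q^d-1)/(q-1)$.

*Remark 2.* Simplex codebooks do not maximize the partition cardinality $\mathfrak z(E,k)$, which is the expected number of cells after $k$ draws, divided by $N$. Take $q=2$, $N=8$, $n=70$ and $k=2$. The simplex codebook has $\mathfrak z=65/140$, while the codebook of all balanced columns has $\mathfrak z=69/140$.

## 3. SIMPLEX CODEBOOKS ARE THE MOST ROBUST OF THEIR SIZE

**3.1. A bound from the mean distance.** Let $D(E)$ be the mean Hamming distance between distinct rows. Put $d=\lceil\log_qN\rceil$, and set $N_i=q^i$ for $0\le i<d$ and $N_d=N$. Define

$$T_N=\sum_{i=1}^d\frac{N_i-N_{i-1}}{N_i-1}\,Y_i,$$

where the $Y_i$ are independent exponential variables of mean one.

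We call $E$ *equidistant* if all pairs of distinct rows are at the same distance. We call it *almost affine* if, for every $S$, the cells of $S$ have a common size that is a power of $q$; compare [Simonis and Ashikhmin, 1998].

**Theorem 3.** *For every codebook $E$ and every $0<\delta<1$,*

$$\mathfrak r(E,\delta)\le\mathbb P\big(T_N\le D(E)\ln(1/\delta)\big),\qquad \mathfrak t(E)\ge\frac{n\,\mathbb ET_N}{D(E)}.$$

*If $N$ is a power of $q$, then each of these inequalities is an equality if and only if $E$ is equidistant and almost affine.*

The proof, given in the appendix, follows the quantity

$$m(S)=\frac1N\sum_{\text{cells }C\text{ of }S}|C|^2=N\,2^{-H_2(E_S)},$$

where $H_2$ is the Rényi entropy of order two of the partition. Delineation means $m(S)=1$, and one gene can divide $m$ by at most $q$. In a linear code, each gene divides it by exactly $q$ or leaves it unchanged. A nonlinear code can take intermediate steps, and its remaining genes may be unusually good at separating the pairs that are left.

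We handle these two possibilities separately. A variance identity shows that some gene can always be examined next without increasing the mean distance between unseparated pairs. A Laplace transform calculation shows that steps which do not land on the next lower power of $q$ never help. The latter statement is in the spirit of the optimality of bold play [Dubins and Savage, 1965].

**3.2. Optimal codebooks.** Plotkin's inequality, which is reproved in the appendix, states that

$$D(E)\le\frac{(q-1)N}{q(N-1)}\,n. \tag{2}$$

Simplex codebooks attain it. Recall also that the *first-order Reed–Muller codebook* has the $q^{d+1}$ affine functions on $\mathbb F_q^d$ as rows and the $q^d$ points as columns.

**Corollary 4.** *Let $q$ be a prime power, $d\ge1$ and $0<\delta<1$.*

*(a) A simplex codebook maximizes $\mathfrak r(\cdot,\delta)$ among all codebooks of its size. For $q=2$ it is the only maximizer, up to permuting rows and columns and complementing columns.*

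*(b) Every $q$-ary codebook with $q^d$ rows, and any number of columns, satisfies*

$$\mathfrak t(E)\ge\sum_{i=0}^{d-1}\frac{q^d-1}{q^d-q^i}.$$

*Simplex codebooks attain equality.*

*(c) A first-order Reed–Muller codebook maximizes $\mathfrak r(\cdot,\delta)$ and minimizes $\mathfrak t$ among all codebooks of its size.*

## 4. A DUAL BOUND CONTROLS FAMILIES OF FIXED SIZE

**4.1. Hamming codes.** Applying the same variance identity to the Fourier transform of a codebook bounds the number of sets of genes that can safely be lost.

**Theorem 5.** *Let $E$ be a codebook, $\lambda=q^n/N$ and $1\le j\le n$. If $\lambda<q^j$, then $\mathfrak u(E,n-j)=0$. Otherwise*

$$\binom nj\,\mathfrak u(E,n-j)\le\frac{n^j}{j!}\prod_{l=1}^{j-1}\frac{\lambda-q^l}{\lambda-1}. \tag{3}$$

*Hamming codes over $\mathbb F_q$ attain equality. Hamming codes and binary extended Hamming codes maximize $\mathfrak u(\cdot,k)$, for every $k$, among all codebooks of their size.*

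By (1), these codes also maximize $\mathfrak r$ and minimize $\mathfrak t$. If every pair of genes can safely be lost, the case $j=2$ of (3) reads $\lambda\ge1+n(q-1)$. So theorem 5 extends the Hamming bound for single-error-correcting codes.

**4.2. Codebooks of arbitrary length.** Averaging theorem 5 over submatrices gives a bound that is asymptotically sharp at every rate, provided linear codes of the given size exist.

**Theorem 6.** *Let $E$ be a codebook with $N\le q^k$, and let $1\le i\le n-k$. Then*

$$\mathfrak u(E,k)\le\exp\Big(\frac{i^2}{2k}+\frac{2(i+1)}{q^i}\Big)\prod_{l=1}^\infty\big(1-Nq^{-k-l}\big).$$

*If $q$ is a prime power and $N=q^d$ with $d\le k$, then some linear codebook of the same size has $\mathfrak u(\cdot,k)\ge\prod_{l>k-d}(1-q^{-l})$. In that case the maximum over all codebooks of this size satisfies*

$$\max_E\mathfrak u(E,k)=(1+o(1))\prod_{l>k-d}(1-q^{-l})$$

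*as $\min(k,n-k)\to\infty$, uniformly in $1\le d\le k$.*

For example, take a binary codebook with $2^d$ rows, and let $d$ and $n-d$ grow. The proportion of $d$-gene families that delineate is at most $\prod_{l\ge1}(1-2^{-l})+o(1)=0.2887\ldots+o(1)$, whether or not the codebook is linear.

## 5. THE PRICE OF SPARSITY

Following [Fung et al., 2024], a binary matrix has *effective sparsity* $1-p$ if its less frequent letter fills a proportion $p\le1/2$ of its entries.

**Theorem 7.** *Every binary codebook with $N$ rows and effective sparsity $1-p$ satisfies*

$$\mathfrak t(E)\ge\frac{\log_2(N!)}{2pN}\ge\frac{\log_2N-1.45}{2p}.$$

*Conversely, for every $N\ge2$ and rational $p\in(0,1/2]$, there is such a codebook, with a suitable number of columns, for which*

$$\mathfrak t(E)\le\frac{\lceil\log_2N\rceil+1.61}{2p}.$$

If the family of genes may be designed in advance, then for fixed $p$ it takes $(1+o(1))\log_2N/h(p)$ genes of density at most $p$, where $h$ is the binary entropy [Katona, 1966, Ahlswede, 2008]. When the genes are drawn at random, theorem 7 replaces $h(p)$ by $2p$. The ratio $h(p)/(2p)$ is unbounded as $p\to0$.

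## 6. BENCHMARKS FOR *C. ELEGANS* NEURONAL CODES

The transcriptomic data analyzed in [Fung et al., 2024] are binary and have $128=2^7$ neuron subtypes. By corollary 4, the least possible value of $\mathfrak t$ for 128 types is $8.53\ldots$. By theorem 6, there are codebooks in which more than 57% of the families of 8 genes delineate. Fung et al. found that, in the worm, about 45 random genes are needed to reach 50%.

They also report that homeobox genes have an average density of 22%. At that density, theorem 7 gives $\mathfrak t\ge12.7$ for every codebook with 128 rows, and shows that $\mathfrak t\le19.6$ is attainable.

For the original 118 neuron classes, theorem 3 and (2) give $\mathfrak t\ge8.44$. Deleting ten rows from a simplex codebook gives $\mathfrak t\le8.54$.

## 7. DISCUSSION

Unique delineation and partition cardinality reward different designs. In a linear code, all rows become distinguishable at the same moment. The results above show that, at the sizes considered, no other design is better for separating every cell type. Remark 2 shows that other designs can be better for separating many of them. The partition statistics of Fung et al. are therefore more than smoothed versions of unique delineation, since they can rank codebooks in the opposite order.

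We leave two questions open. The first is whether simplex codebooks maximize $\mathfrak u(\cdot,k)$ for each individual $k$, as Hamming codes do. Corollary 4 proves this for the binomial averages in (1). The second is to find the asymptotic optimum in theorem 6 when $N$ is not a power of $q$. Our upper bound holds there, but we do not claim that it is sharp.

## APPENDIX A. PROOFS

**A.1. Admissible systems.** Theorems 3 and 5 follow from statements about one abstract object. A *system* $b$ assigns a number $b_A\ge0$ to each nonempty $A\subseteq G$. Put

$$x_b(S)=\sum_{A\cap S=\emptyset}b_A,\qquad |b|=x_b(\emptyset).$$

The system is *admissible* if, for all $S\subseteq G$ and $g\in G$,

$$1+x_b(S\cup\{g\})\ge\frac{1+x_b(S)}q .$$

Let $b^g$ be obtained from $b$ by setting $b_A=0$ whenever $g\in A$. Then $x_{b^g}(S)=x_b(S\cup\{g\})$, so $b^g$ is admissible if $b$ is.

**Lemma 8.** *Every codebook has admissible systems $b$ and $b^*$ with*

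$$1+x_b(S)=m(S),\qquad 1+x_{b^*}(J)=\lambda\,q^{-|J|}\,m(G\setminus J),$$

*where $\lambda=q^n/N$. Here $Nb_A$ is the number of ordered pairs of rows that differ exactly on $A$.*

*Proof.* The number $Nm(S)$ counts ordered pairs of rows, equal or not, that agree on $S$. This gives the first identity. A gene cuts each cell into at most $q$ parts, so $m(S\cup\{g\})\ge m(S)/q$ by Cauchy–Schwarz.

The second system is the transform used in [Delsarte, 1973]. Identify the alphabet with $\mathbb Z_q$. For $u\in\mathbb Z_q^G$ put

$$\widehat E(u)=\frac1N\sum_{\text{rows }v}e^{2\pi i\,u\cdot v/q},\qquad b^*_A=\sum_{\operatorname{supp}u=A}|\widehat E(u)|^2.$$

By orthogonality of characters, $\sum_{\operatorname{supp}u\subseteq S}|\widehat E(u)|^2=q^{|S|}m(S)/N$. Taking $S=G\setminus J$ and using $\widehat E(0)=1$ gives the second identity. The system $b^*$ is admissible because $m$ cannot decrease when a gene is removed. $\square$

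Let $b\ne0$ be a system, let $w\in[0,\infty)^G$, and write $w(A)=\sum_{g\in A}w_g$. Define

$$f_g=1-\frac{|b^g|}{|b|},\qquad \mu(b,w)=\frac1{|b|}\sum_Ab_A\,w(A)=\sum_gw_gf_g.$$

Put $\rho(M)=\dfrac{q(M-1)}{(q-1)M}$. If $b$ is admissible, then

$$f_g\le\frac1{\rho(1+|b|)},\quad\text{with equality exactly when}\quad 1+|b^g|=\frac{1+|b|}q. \tag{4}$$

For the first system of lemma 8 and $w\equiv1$, we have $\mu=D(E)$. So (4) implies (2).

Call $g$ *active* if $w_gf_g>0$, and define its *excess* by

$$e_g=\sum_{A\ni g}b_A\big(w(A)-\mu(b,w)\big).$$

The same sum over all $A$ is zero. Hence $e_g=0$ if $b^g=0$, and otherwise

$$\mu(b^g,w)=\mu(b,w)-e_g/|b^g|. \tag{5}$$

**Lemma 9.** *Suppose $\mu=\mu(b,w)>0$. Then some active gene has nonnegative excess. If no active gene has positive excess, then all active genes have excess zero, and $w(A)=\mu$ whenever $b_A>0$.*

*Proof.* Active genes exist because $\mu>0$. An inactive gene has $w_ge_g=0$. Therefore

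$$\sum_{g\text{ active}}w_ge_g=\sum_Ab_A\,w(A)\big(w(A)-\mu\big)=\sum_Ab_A\big(w(A)-\mu\big)^2\ge0,$$

and both claims follow. $\square$

**A.2. Proof of theorem 3.** We first extend $T_N$ to real parameters. Let $V_0=0$. For $x>0$, let $j\ge0$ be the integer with $q^j-1<x\le q^{j+1}-1$, and put $a=q^j-1$. Define recursively

$$V_x=V_a+\frac{x-a}{x}\,Y,$$

where $Y$ is exponential with mean one and independent of $V_a$. Then $V_{N-1}$ has the law of $T_N$.

Let $U(x,t)=\mathbb P(V_x\le t)$ for $t\ge0$. We have $U(0,t)=1$. For $x>0$, the function $U(x,\cdot)$ is smooth and strictly increasing, and it vanishes at $0$.

**Lemma 10.** *Let $0\le x'<x$ with $1+x'\ge(1+x)/q$. Then for all $t>0$,*

$$U(x',t)-U(x,t)\le\frac{x-x'}{x}\,\partial_tU(x,t).$$

*Equality holds if and only if $x'=a$, where $a$ is defined from $x$ as above.*

*Proof.* Put $R(t)=(x-x')\,\partial_tU(x,t)-x\big(U(x',t)-U(x,t)\big)$ and $L_x(s)=\mathbb Ee^{-sV_x}$. Then

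$$L_x=\frac{x}{x+s(x-a)}\,L_a,$$

and the Laplace transform of $R$ is

$$\widehat R=\frac{\big(x+s(x-x')\big)L_x-xL_{x'}}{s}.$$

If $x'=a$, this vanishes. In the other cases we show that $\widehat R$ is a positive multiple of the Laplace transform of a sum of one or more independent exponential variables. Since $R$ is continuous, it is then a positive multiple of the density of that sum, and so is positive on $(0,\infty)$.

We use the following observation. Since $L_{q-1}=1/(1+s)$, for $j\ge1$ the function $(1+s)L_a$ is the transform of a sum of $j-1$ independent exponential variables.

*Case $x'>a$.* Here $L_{x'}=x'L_a/(x'+s(x'-a))$. Expanding gives

$$\big(x+s(x-x')\big)\big(x'+s(x'-a)\big)-x'\big(x+s(x-a)\big)=(x-x')(x'-a)\,s(1+s).$$

Hence

$$\widehat R=\frac{x(x-x')(x'-a)\,(1+s)L_a}{\big(x+s(x-a)\big)\big(x'+s(x'-a)\big)}.$$

For $j\ge1$ this has the required form. For $j=0$ it equals $(x-x')/(1+s)$, which also has that form.

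*Case $x'<a$.* Now $j\ge1$. Put $c=q^{j-1}-1$. Since $1+x'\ge(1+x)/q>q^{j-1}$, we have $c<x'<a$. Thus

$$L_{x'}=\frac{x'}{x'+s(x'-c)}L_c,\qquad L_a=\frac{a}{a+s(a-c)}L_c.$$

Substituting gives

$$\widehat R=\frac{x\,Q(s)\,L_a}{a\,s\,\big(x+s(x-a)\big)\big(x'+s(x'-c)\big)},$$

where

$$Q(s)=a\big(x+s(x-x')\big)\big(x'+s(x'-c)\big)-x'\big(x+s(x-a)\big)\big(a+s(a-c)\big).$$

The polynomial $Q$ has degree at most two and vanishes at $s=0$ and $s=-1$. So $Q=\kappa\,s(1+s)$, with

$$\kappa=a(x-x')(x'-c)-x'(x-a)(a-c)=(a-x')(ax'-cx).$$

From $qx'\ge x+1-q$ and $qc=a+1-q$ we get $q(ax'-cx)\ge(q-1)(x-a)>0$. Hence $\kappa>0$, and $\widehat R$ has the required form. $\square$

Given $w$, form a random set that contains each gene $g$ independently with probability $1-e^{-w_g}$. Let $P(b,w)$ be the probability that this set meets every $A$ with $b_A>0$. In particular $P(0,w)=1$. Conditioning on whether $g$ is present gives

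$$\frac{\partial P(b,w)}{\partial w_g}=P(b^g,w)-P(b,w). \tag{6}$$

**Proposition 11.** *For every admissible $b\neq0$ and every $w\in[0,\infty)^G$,*

$$P(b,w)\le U\big(|b|,\mu(b,w)\big).$$

*Suppose that equality holds, that all $w_g>0$, and that $1+|b|$ is a power of $q$. Then $w(A)$ is the same for all $A$ with $b_A>0$. Moreover, for all $S$ and $g$,*

$$\frac{1+x_b(S\cup\{g\})}{1+x_b(S)}\in\{1,1/q\}.$$

*Proof.* We prove both statements by induction on the number of sets $A$ with $b_A>0$. Put $x=|b|$ and

$$\Phi(w)=P(b,w)-U\big(x,\mu(b,w)\big).$$

Consider a point $w$ with $\mu=\mu(b,w)>0$, and an active gene $g$ with $e_g\ge0$. Put $x'=|b^g|$. Put $\mu'=\mu(b^g,w)$ if $x'>0$, and $\mu'=\mu$ otherwise. Since $\partial\mu/\partial w_g=f_g=(x-x')/x$, equation (6) gives

$$\begin{aligned}\frac{\partial\Phi}{\partial w_g}+\Phi={}&\big[P(b^g,w)-U(x',\mu')\big]+\big[U(x',\mu')-U(x',\mu)\big]\\&+\Big[U(x',\mu)-U(x,\mu)-\frac{x-x'}x\,\partial_tU(x,\mu)\Big].\end{aligned} \tag{7}$$

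If $x'=0$, the first two brackets vanish; this covers the base of the induction. Otherwise the first is nonpositive by induction, because $f_g>0$, and the second is nonpositive by (5). The third is nonpositive by admissibility and lemma 10.

Suppose $\Phi(w^0)>0$ for some $w^0$. Let $w$ maximize $\Phi$ on the box $0\le w\le w^0$. Then $P(b,w)>0$, which forces $\mu(b,w)>0$. Lemma 9 supplies an active gene $g$ with $e_g\ge0$. Since $w_g$ can be decreased within the box, $\partial\Phi/\partial w_g\ge0$. The left side of (7) is then positive, a contradiction. Hence $\Phi\le0$ everywhere.

Now assume the hypotheses of the second statement. Then $w$ is an interior maximizer of $\Phi$ with $\Phi(w)=0$, so the left side of (7) vanishes. For each active $g$ with $e_g\ge0$, all three brackets therefore vanish. The second bracket and (5) give $e_g=0$; when $x'=0$ this holds automatically.

By lemma 9, *every* active gene has excess zero, and $w(A)=\mu$ whenever $b_A>0$. For every active $g$, the third bracket and lemma 10 now give $1+|b^g|=(1+|b|)/q$. The first bracket shows that $b^g$, if nonzero, satisfies the same hypotheses as $b$. An inactive gene has $b^g=b$.

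This proves the last claim when $S$ contains no active gene, since then $x_b(S\cup\{g\})=|b^g|$ and $x_b(S)=|b|$. If $S$ contains an active gene $h$, the claim follows by induction applied to $b^h$, and it is trivial if $b^h=0$. $\square$

We can now prove theorem 3. Apply proposition 11 to the first system of lemma 8, with $w\equiv\ln(1/\delta)$. Then

$$|b|=N-1,\qquad \mu=D(E)\ln(1/\delta),\qquad P(b,w)=\mathfrak r(E,\delta).$$

This gives the first inequality, and (1) gives the second. By continuity, equality in the second forces equality in the first for every $\delta$.

Suppose that $N=q^d$ and that equality holds for some $\delta$. By proposition 11, $E$ is equidistant, and adding a gene to any set either preserves $m$ or divides it by $q$. In the first case no cell is split. In the second, equality in Cauchy–Schwarz shows that every cell is split into $q$ equal parts. By induction on $|S|$, the codebook is almost affine.

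Conversely, let $E$ be almost affine and equidistant with distance $D$, and let genes arrive as in section 2. Suppose the current cells have size $q^i>1$. Each gene either splits no cell or splits every cell into $q$ equal parts. A gene of the second kind separates a proportion

$$\varphi_i=\frac{q^i-q^{i-1}}{q^i-1}$$

of the unseparated pairs. Each such pair is separated by exactly $D$ genes, so there are $D/\varphi_i$ genes of the second kind. The waiting time for the next split is therefore exponential with mean $\varphi_i/D$, whatever the past. Hence $\sigma(E)$ has the law of $T_N/D$, and both inequalities are equalities. $\square$

**A.3. Proof of corollary 4.** The cells of a simplex codebook are the cosets of a subspace, so it is almost affine. Any two of its rows differ in a proportion $q^{d-1}(q-1)/(q^d-1)$ of the columns. It therefore attains equality in both theorem 3 and (2). This proves the optimality in (a). It also proves (b), because

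$$\frac{q(N-1)}{(q-1)N}\,\mathbb ET_N=\frac{N-1}{N}\sum_{i=1}^d\frac{q^i}{q^i-1}=\sum_{i=0}^{d-1}\frac{N-1}{N-q^i}\qquad(N=q^d).$$

For uniqueness, let $q=2$ and let $E$ be another maximizer. It must attain equality in theorem 3 and in (2). So it is equidistant and almost affine, and by (4) it has no constant column.

Choose $d$ genes that successively halve all cells, and use them to identify the rows with $\mathbb F_2^d$. If the $i$-th of these genes is omitted, the cells are the edges of the cube in direction $i$. Any column splits all of these edges or none. So its discrete derivatives are constant, and it is an affine function.

After complementing some columns, all of them are nonzero linear functionals. Let $n_u$ be the multiplicity of the functional $u$. Equidistance says that $\sum_un_u(-1)^{u\cdot v}$ is the same for all $v\ne0$. By Fourier inversion, $n_u$ is the same for all $u\neq0$. So $E$ is a simplex codebook.

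For (c), let $E$ have $q^{d+1}$ rows and $n=q^d$ columns. As in [Gross et al., 2026], we condition on the first gene to arrive. Its arrival time is exponential with rate $n$. Some $q^d$ rows agree on this gene, and they form a codebook on the other $n-1$ genes. By (2), its mean distance is at most $D_0=(q-1)q^{d-1}$. By theorem 3 and memorylessness, the remaining time to delineation stochastically dominates $T_{q^d}/D_0$.

In the Reed–Muller codebook, the cells after the first gene are the cosets of the space of affine functions vanishing at one point. This space is a linear equidistant code with distance $D_0$, and all its cosets are delineated at the same moment. So the remaining time has exactly the law of $T_{q^d}/D_0$. Thus the Reed–Muller codebook has the stochastically smallest $\sigma$, which proves (c). $\square$

**A.4. Proof of theorem 5.** For an admissible system $b$, call a sequence of genes $(g_1,\dots,g_j)$ *tight* if

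$$1+x_b(\{g_1,\dots,g_j\})=q^{-j}(1+|b|).$$

Let $I_j(b,w)$ be the sum of $w_{g_1}\cdots w_{g_j}$ over all tight sequences of length $j$. We bound this polynomial by examining a maximizer on a simplex, as in [Motzkin and Straus, 1965].

**Proposition 12.** *Let $b$ be admissible, $j\ge1$ and $M=1+|b|\ge q^j$. Then*

$$I_j(b,w)\le\mu(b,w)^j\prod_{l=0}^{j-1}\rho(Mq^{-l})\le w(G)^j\prod_{l=1}^{j-1}\frac{M-q^l}{M-1}.$$

*Proof.* The second inequality follows from (4), since $\rho(Mq^{-l})/\rho(M)=(M-q^l)/(M-1)$. We prove the first by induction on $j$.

Each gene divides $1+x_b$ by at most $q$. So the entries of a tight sequence are distinct, and they all belong to

$$G_0=\{g:1+|b^g|=M/q\}.$$

Setting $w$ to zero outside $G_0$ preserves $I_j$ and does not increase $\mu$. If $w$ is then zero, there is nothing to prove. Otherwise, by homogeneity, we may assume that $w$ is a probability vector on $G_0$. For all such vectors, (4) gives $\mu(b,w)=1/\rho(M)$. If $j=1$, both sides of the inequality equal one.

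Let $j\ge2$. The proposed bound is constant on these probability vectors, so we may assume that $w$ maximizes $I_j(b,\cdot)$ among them. The partial derivatives at genes of positive weight are then equal. By Euler's identity, their common value is $jI_j(b,w)$.

For $g\in G_0$, the sequence $(g,g_2,\dots,g_j)$ is tight for $b$ exactly when $(g_2,\dots,g_j)$ is tight for $b^g$. Hence $\partial I_j(b,w)/\partial w_g=jI_{j-1}(b^g,w)$. Also $|b^g|=M/q-1>0$.

By lemma 9 and (5), there is a gene $g$ of positive weight with $\mu(b^g,w)\le\mu(b,w)$. By induction,

$$I_j(b,w)=I_{j-1}(b^g,w)\le\mu(b,w)^{j-1}\prod_{l=1}^{j-1}\rho(Mq^{-l}).$$

Multiplying the right side by $\mu(b,w)\rho(M)=1$ completes the proof. $\square$

We turn to theorem 5. If $\lambda<q^j$, then $n-j$ genes produce fewer than $N$ patterns and cannot delineate.

Otherwise, consider the system $b^*$ of lemma 8, for which $1+|b^*|=\lambda$. A sequence is tight for $b^*$ exactly when its entries are distinct and the set $J$ of its entries satisfies $m(G\setminus J)=1$. So for $w\equiv1$,

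$$I_j(b^*,w)=j!\binom nj\mathfrak u(E,n-j),$$

and proposition 12 gives (3).

The Hamming code of redundancy $r\ge2$ has $n=(q^r-1)/(q-1)$ and $\lambda=q^r$. A set of coordinates can safely be lost exactly when the corresponding parity-check columns are independent. These columns represent all points of a projective space. For $j\le r$, the number of ordered independent $j$-tuples is

$$\prod_{l=0}^{j-1}\frac{q^r-q^l}{q-1}=n^j\prod_{l=1}^{j-1}\frac{\lambda-q^l}{\lambda-1}.$$

So equality holds in (3).

Finally, take any codebook of the same size as a binary extended Hamming code. Count the ordered tuples of genes that can safely be lost according to their first entry. Deleting that entry must leave a codebook of the same size as a Hamming code, so the number of continuations is at most that of the Hamming code. The extended Hamming code attains this number for every first entry, because puncturing it anywhere gives a Hamming code. $\square$

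**A.5. Proof of theorem 6.** Choose a uniform $k$-subset of $G$ by first choosing a uniform $(k+i)$-subset $S'$ and then deleting $i$ of its elements. If $S'$ does not delineate, neither does any subset of it.

If $S'$ does delineate, apply theorem 5 to $E_{S'}$ with $j=i$. Put $y=Nq^{-k}\le1$, so that $\lambda=q^i/y\ge q^i$. Averaging over $S'$ gives

$$\mathfrak u(E,k)\le\prod_{l=0}^{i-1}\frac{k+i}{k+i-l}\cdot(1-yq^{-i})^{-(i-1)}\prod_{l=1}^{i-1}(1-yq^{-l}).$$

The first product is at most $\exp\big(\sum_{l<i}l/k\big)\le\exp(i^2/2k)$. Since $(1-z)^{-1}\le e^{2z}$ for $0\le z\le1/2$, we also have

$$(1-yq^{-i})^{-(i-1)}\le e^{2(i-1)q^{-i}},\qquad\prod_{l\ge i}(1-yq^{-l})^{-1}\le e^{4q^{-i}}.$$

These three estimates give the upper bound.

For the lower bound, take a uniformly random $d\times n$ matrix over $\mathbb F_q$. Any $k$ given columns have rank $d$ with probability $\prod_{l=k-d+1}^k(1-q^{-l})$. So for some matrix, at least this proportion of the $k$-subsets have rank $d$. Its row space is the required codebook.

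The asymptotic formula follows by taking $i=\min(n-k,\lceil k^{1/3}\rceil)$. $\square$

**A.6. Proof of theorem 7.** After complementing $E$ if necessary, a proportion $p$ of its entries are ones. Order the rows so that their densities satisfy $p_1\le\dots\le p_N$. Let $\tau$ be the number of draws until delineation.

Fix $i$, and let $C_0$ consist of the first $i$ rows. The $t$-th drawn gene cuts $C_{t-1}$ into two parts, one possibly empty. Let $C_t$ be a larger part, and let $\pi_t$ be the proportion of rows of $C_{t-1}$ in which this gene is one. By convexity, $-\log_2(1-z)\le2z$ on $[0,1/2]$. Therefore

$$\log_2|C_{t-1}|-\log_2|C_t|=-\log_2\max(\pi_t,1-\pi_t)\le2\pi_t.$$

Given the earlier draws, the mean of $\pi_t$ is the average density of the rows of $C_{t-1}$, which is at most $p_i$. The event $\{\tau\ge t\}$ depends only on the earlier draws, and $|C_\tau|=1$. Hence

$$\log_2i\le\sum_{t\ge1}\mathbb E\big[2\pi_t\mathbf 1_{\tau\ge t}\big]\le2p_i\,\mathfrak t(E).$$

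Summing over $i$ gives $\log_2(N!)\le2pN\,\mathfrak t(E)$. The second lower bound follows from $N!\ge(N/e)^N$.

For the converse, put $d=\lceil\log_2N\rceil$ and index the rows by any $N$ points of $\mathbb F_2^d$. As columns, take equally many copies of every affine function on $\mathbb F_2^d$. Add zero columns so that the affine columns form a proportion $2p$ of the total. Every row then has density $p$.

The drawn genes delineate once their linear parts span the dual of $\mathbb F_2^d$. When the span has codimension $l$, a draw enlarges it with probability $2p(1-2^{-l})$. So

$$\mathfrak t(E)\le\frac1{2p}\sum_{l=1}^d\frac1{1-2^{-l}}\le\frac1{2p}\Big(d+\sum_{l\ge1}\frac1{2^l-1}\Big)<\frac{d+1.61}{2p}.\qquad\square$$
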